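\documentclass[a4paper,12pt]{article}
\usepackage[left=1.1in,right=1.1in,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{The value of commitment for Kihlstrom--Mirman preferences with CRRA-CES utility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kihlstrom--Mirman preferences separate time and risk attitudes, but they are dynamically inconsistent. We ask how much wealth this costs a CRRA-CES investor without labor income. Let $\alpha$ be her risk aversion and $1/(1-\rho)$ her elasticity of substitution, with $\rho\neq0$. If $\alpha$ and $1-\rho$ lie strictly on the same side of one, precommitment improves on the equilibrium strategy by at most the wealth factor
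\[
K=\Big(\frac{\alpha}{1-\rho}\Big)^{\frac1{1-\alpha}-\frac1\rho}.
\]
This holds on finite event trees and, for equilibria in proportional strategies, in It\^o markets, with incompleteness and convex portfolio constraints allowed. In both settings $K$ is the best constant, and for the remaining parameters no finite bound exists. On complete finite trees, and under the same parameter condition, the worst case for a na\"ive investor is also exactly $K$.
\end{abstract}

\section{Introduction}

We consider an investor who, at each time $t$, ranks plans by
\begin{equation}\label{eq:intro}
\E_t\Bigg[\frac1{1-\alpha}\bigg(\int_t^Te^{-\delta(s-t)}c_s^{\rho}\,ds+e^{-\delta(T-t)}X_T^\rho\bigg)^{\frac{1-\alpha}{\rho}}\Bigg],
\end{equation}
where $c$ is consumption, $X$ is wealth, $\alpha>0$ is relative risk aversion, and $1/(1-\rho)$ is the elasticity of intertemporal substitution. This is the CRRA-CES case of the preferences of \citet{KM}, henceforth KM. Past consumption drops out of \eqref{eq:intro} as time passes, so successive selves disagree about risk. \citet{EZ} raised this inconsistency when they proposed recursive utility.

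One response is to solve the game among the selves. \citet{Kih} and \citet[Chapter 6.3]{BKM} did so in discrete time. \citet{DDHS} developed the continuous-time theory and applied it to \eqref{eq:intro} in a Black--Scholes market. Their December 2026 revision adds conditional existence results and a Heston model. This line of work describes how the investor behaves. Our question is \emph{how much she loses because she cannot commit}.

We measure the loss by the factor by which her initial wealth must be raised to make the equilibrium as good, at time zero, as the best precommitted plan. Each self distorts the plan of her predecessors, so one might expect this factor to grow without limit with the horizon or with the risk in the market. We show that, if $(1-\alpha)/\rho>0$, it never exceeds
\begin{equation}\label{eq:K}
K=\Big(\frac{\alpha}{1-\rho}\Big)^{\frac1{1-\alpha}-\frac1\rho}.
\end{equation}
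The bound holds on every finite event tree (Theorem \ref{th:disc}) and for every equilibrium in proportional strategies in an It\^o market (Theorem \ref{th:cont}). Markets may be incomplete and non-Markovian, and portfolio weights may be subject to convex constraints. There is no labor income. The constant is the best possible. If $(1-\alpha)/\rho\le0$, the factor can be arbitrarily large.

We then consider a na\"ive investor, who reoptimizes at each date and wrongly expects to follow her new plan. For $(1-\alpha)/\rho>0$, her worst case over complete finite markets is the same number $K$ (Theorem \ref{th:naive}). In these markets, foreseeing one's own inconsistency does not improve the guarantee.

The two upper bounds have different proofs. For the equilibrium, we build a budget constraint from the first-order conditions of all selves and estimate the associated price index. For the na\"ive investor, we show that an explicit function of her past consumption and current plan defines a submartingale.

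\paragraph*{Related literature.}
The distinction between precommitted, sophisticated and na\"ive agents goes back to \citet{Strotz}. The closest worst-case results that we know of concern present bias on deterministic graphs. There, \citet{KO} showed that a na\"ive agent's cost can be exponentially larger than the optimum. \citet{KOR} showed that a sophisticated agent's cost ratio is at most her bias parameter, and that the roles of the two agents are reversed for rewards. The inconsistency of \eqref{eq:intro} is of another kind, since it vanishes in the absence of risk.

\citet{GLZ} compared the savings of na\"ive and sophisticated agents under general discounting. \citet{KSW} characterized the consumption-portfolio problems in which preferences based on the certainty equivalents of \citet{Selden} are time-consistent, and examined departures from those conditions quantitatively. We know of no earlier bound on the value of commitment under KM preferences.

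Several of our tools are classical. Budget constraints in terms of state prices come from \citet{KLS} and \citet{CH}, and supporting a given plan by its marginal utilities from \citet{Lucas}. The reverse H\"older inequality is in \citet{HLP}. The pathwise step in Appendix \ref{app:cont} is the usual argument for embeddings of Lorentz spaces. Proving a sharp inequality through a special function is the method of \citet{Burk}.

\paragraph*{Structure of the paper.}
Section \ref{sec:disc} sets up the preferences and states the discrete-time results. Section \ref{sec:cont} treats continuous time, and Section \ref{sec:app} applies the bound to the Black--Scholes example. Section \ref{sec:end} concludes. Appendix \ref{app:proofs} proves the upper bounds, and Appendix \ref{app:ext} constructs the extremal markets.

\section{Kihlstrom--Mirman preferences and commitment}\label{sec:disc}

Fix $T>0$, $\delta\ge0$, $\alpha>0$ and $\rho<1$ with $\rho\ne0$. Put
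\[
p=1-\alpha,\qquad \theta=\frac p\rho,\qquad \gamma=\frac{\alpha}{1-\rho},\qquad \Phi(y)=\frac{y^\theta}{p},
\]
with $\Phi(y)=\rho^{-1}\log y$ if $\alpha=1$. For a random variable $F\ge0$, write $\|F\|_a=(\E F^a)^{1/a}$ and $\|F\|_0=\exp\E\log F$. When $\theta>0$, we have $K^p=\gamma^{1-\theta}$ and $K\ge1$, with $K=1$ only in the time-additive case $\theta=1$.

Let $0=t_0<\dots<t_N=T$. For a consumption stream $c$, define the utility flow and the remaining utility index by
\[
h_n=e^{-\delta t_n}c_n^\rho,\qquad Y_n=\sum_{j=n}^Nh_j .
\]
Self $n$ maximizes $\E_n[\Phi(Y_n)]$. Discounting to time $0$ instead of $t_n$ does not change her ranking of plans.

For $z\ge0$, the map $c\mapsto\Phi(z+\sum_jh_j)$ has a negative definite Hessian on the positive orthant. Indeed, with $Y=z+\sum_jh_j$ and $y_j=h_j/Y$, its second derivative in the direction $(c_je_j)_j$ is
\begin{equation}\label{eq:hess}
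Y^\theta\Big[(p-\rho)\Big(\sum_jy_je_j\Big)^2-(1-\rho)\sum_jy_je_j^2\Big]\le-\min(\alpha,1-\rho)\,Y^\theta\sum_jy_je_j^2 .
\end{equation}

\subsection{The value of commitment in discrete time}

A \emph{finite market} consists of a finite event tree with positive transition probabilities and, at each nonterminal node, a set of available gross returns. This set is a compact convex set of nonnegative vectors indexed by the successor nodes, and it contains a strictly positive vector. The market is \emph{complete} if the sets are $\{R\ge0:\E_n[\xi_{n+1}R]=\xi_n\}$ for a positive adapted process $\xi$.

A strategy $u$ selects at each node a consumed fraction $m_n\in[0,1]$ and a return $R_{n+1}$. Thus
\[
c_n=m_nX_n,\qquad X_{n+1}=(1-m_n)X_nR_{n+1},\qquad c_N=X_N,\qquad X_0>0 .
\]
In the \emph{equilibrium} $\hat u$, each self chooses optimally given the rules of later selves. In the \emph{na\"ive strategy} $u^\circ$, each self carries out the first step of her own optimal plan.

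The equilibrium exists and is unique, by backward induction. Each self maximizes over a compact convex set of pairs $(c_n,X_{n+1})$. Infinite marginal utility at zero makes the maximizer strictly positive, and \eqref{eq:hess} makes it unique. By homogeneity it is proportional to wealth. The same reasons show that $u^\circ$ is well defined.

\begin{definition}\label{def:Gamma}
The certainty equivalent of a strategy is $\CE(u)=\|Y_0^{1/\rho}\|_p$. The \emph{value of commitment} relative to $u$ is
\[
\Gamma(u)=\frac{\sup_{\tilde u}\CE(\tilde u)}{\CE(u)} .
\]
\end{definition}

Since $\CE$ is proportional to $X_0$, the initial self would give up the fraction $1-1/\Gamma(u)$ of her wealth to replace $u$ by a binding plan.

\begin{theorem}\label{th:disc}\leavevmode
\begin{enumerate}
\item[(i)] If $\theta>0$, then $\Gamma(\hat u)\le K$ in every finite market.
\item[(ii)] The supremum of $\Gamma(\hat u)$ over complete finite markets, with any number of dates, equals $K$ if $\theta>0$ and $+\infty$ if $\theta\le0$.
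\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:naive}
Let $\theta>0$.
\begin{enumerate}
\item[(i)] In every complete finite market, $\Gamma(u^\circ)\le K$.
\item[(ii)] The supremum of $\Gamma(u^\circ)$ over these markets equals $K$.
\end{enumerate}
\end{theorem}

\begin{remark}
The bounds apply to each subtree, so they hold for every later self at her current wealth. The condition $\theta>0$ also appears in \citet{HHJ}, for a different reason: they need it for the infinite-horizon Epstein--Zin problem to be well founded.
\end{remark}

\paragraph*{An alternative separation of time and risk attitudes.}
The other inconsistent model discussed by \citet{DDHS} aggregates the certainty equivalents of future consumptions; see \citet{Selden} and \citet{FJS}. With the same risk aversion and elasticity, self $n$ maximizes
\begin{equation}\label{eq:doce}
\bigg(\sum_{j=n}^Ne^{-\delta t_j}\big(\E_n[c_j^p]\big)^{\rho/p}\bigg)^{1/\rho}.
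\end{equation}
This exchanges the order of aggregation over dates and over states. The bound does not survive the exchange.

\begin{proposition}\label{prop:doce}
Let $\theta>0$ and $\theta\ne1$. Under \eqref{eq:doce}, the ratio of the initial self's precommitted utility to her equilibrium utility is unbounded over complete finite markets.
\end{proposition}

\section{From discrete to continuous time}\label{sec:cont}

\subsection{Setup}

Let the filtration be the augmented filtration of a multidimensional Wiener process $W$. The interest rate $r$, the vector of risk premia $\lambda$ and the volatility matrix $\sigma$ are progressively measurable. Portfolio weights must lie in a closed convex set $\Pi$.

A (proportional) \emph{strategy} is a progressively measurable pair $u=(\pi,m)$ with $\pi\in\Pi$, $m>0$ and $\int_0^T(|r+\pi\cdot\lambda|+|\sigma^\top\pi|^2+m)\,dt<\infty$ almost surely. It generates
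\[
\frac{dX_t}{X_t}=(r_t+\pi_t\cdot\lambda_t-m_t)\,dt+\pi_t^\top\sigma_t\,dW_t,\qquad c_t=m_tX_t,
\]
\[
h_t=e^{-\delta t}c_t^\rho,\qquad Y_t=\int_t^Th_s\,ds+e^{-\delta T}X_T^\rho,\qquad J_t(u)=\E_t[\Phi(Y_t)].
\]
It is \emph{admissible} if every $\Phi(Y_t)$ is integrable. Definition \ref{def:Gamma} applies, with the supremum taken over admissible strategies. We use the first-order notion of equilibrium of \citet{EP} and \citet{DDHS}, written for adapted strategies.

\begin{definition}
Given $\hat u$, $u$ and $t$, let $u_\eps$ equal $u$ on $[t,t+\eps)$ and $\hat u$ elsewhere. An admissible $\hat u$ is an \emph{equilibrium} if
\[
\liminf_{\eps\downarrow0}\frac{J_t(\hat u)-J_t(u_\eps)}{\eps}\ge0\quad\text{a.s.}
\]
along every sequence $\eps\downarrow0$, for every $t<T$ and every $u$ for which the $u_\eps$ are admissible.
\end{definition}

After a deviation, later selves keep their proportions and apply them to the wealth they inherit. The CRRA-CES solution of \citet{DDHS} has this form.

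Let $\theta>0$ and let $\hat u=(\pi,m)$ be admissible. Write $V_t=\E_t[Y_t^\theta]$ and $M_t=\E_t[Y_t^{\theta-1}]$, understood as optional projections. Then $V+\theta\int_0^\cdot hM\,dt$ is a martingale. Hence $V$ is positive and continuous, and for some process $\zeta$,
\begin{equation}\label{eq:V}
dV_t=-\theta h_tM_t\,dt+V_t\,\zeta_t\cdot dW_t .
\end{equation}
Put $g=\lambda-\sigma\sigma^\top\pi+\sigma\zeta$.

\begin{lemma}\label{lem:foc}
Let $\theta>0$ and let $\hat u$ be an equilibrium. For every strategy $(\tilde\pi,\tilde m)$,
\begin{equation}\label{eq:foc}
m=\frac{hM}{V}\quad\text{and}\quad(\tilde\pi-\pi)\cdot g\le0\qquad dt\otimes d\mathbb P\text{-a.e.}
\end{equation}
\end{lemma}

\subsection{Informal arguments}

The reason that the market drops out of the bound can be read from \eqref{eq:foc}. Let $S_t=\int_0^tm_s\,ds$. The first condition turns the drift in \eqref{eq:V} into $-\theta V\,dS$. If time is measured by $S$, the norm $\|Y\|_\theta$ of the remaining index therefore decays at unit rate in every market. The second condition makes $Ve^{(\theta-1)S}/X$ a state-price deflator. It prices a proportional increase of consumption at time $t$ at
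\[
h_t\,(Y_te^{S_t})^{\theta-1},\qquad\text{whereas self $0$ values it at}\qquad h_t\,Y_0^{\theta-1}.
\]
Without risk, $Y_te^{S_t}=Y_0$ and nothing is lost. With risk, the decay rate constrains only an average over paths. The loss is largest when each path of $Y$ is nearly flat in the clock $S$ and then falls to zero almost at once. The extremal markets produce such paths by stacking ever rarer events with ever larger indices.

\subsection{The sharp bound}

\begin{theorem}\label{th:cont}\leavevmode
\begin{enumerate}
\item[(i)] Let $\theta>0$. If $\hat u$ is an equilibrium, or merely an admissible strategy satisfying \eqref{eq:foc}, then $\Gamma(\hat u)\le K$.
\item[(ii)] Consider the complete markets with one Wiener process, $\sigma=1$, $\Pi=\mathbb R$, and bounded processes $r$ and $\lambda$ of arbitrary sign. The supremum of $\Gamma(\hat u)$ over these markets and their equilibria equals $K$ if $\theta>0$ and $+\infty$ if $\theta\le0$.
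\end{enumerate}
\end{theorem}

Part (i) does not assert that an equilibrium exists. In part (ii), the equilibria are constructed together with the markets.

\section{Application: Consumption-investment in a Black--Scholes market}\label{sec:app}

For constant $r,\lambda,\sigma$, \citet[Section 4]{DDHS} obtain the rules
\[
\pi=\frac{\lambda}{\alpha\sigma^2},\qquad m_t=\Big(\frac{A(t)}{A^{(1)}(t)}\Big)^{\frac1{\rho-1}},
\]
where $A$ and $A^{(1)}$ belong to a system of ODEs. Take a solution that has the probabilistic representation given there. In our notation, this representation is
\[
V_t=e^{-\theta\delta t}A(t)X_t^{p},\qquad M_t=e^{-(\theta-1)\delta t}A^{(1)}(t)X_t^{p-\rho}.
\]
Then $hM/V=m^\rho A^{(1)}/A=m$. Also $\zeta=p\sigma\pi$, so $g=\lambda-\alpha\sigma^2\pi=0$. Thus \eqref{eq:foc} holds, and Theorem \ref{th:cont}(i) bounds the precommitted value without solving the precommitment problem. For the preferences in their numerical study, where $\rho=-1$, the rounded bounds are as follows.

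\begin{center}
\begin{tabular}{lcccc}
\hline
Risk aversion $\alpha$ & 2 & 3 & 4 & 10\\
\hline
$K$ & 1 & 1.225 & 1.587 & 4.181\\
Largest fee for commitment, $1-1/K$ & 0 & 18.4\% & 37.0\% & 76.1\%\\
\hline
\end{tabular}
\end{center}

These figures are worst cases over markets, and we do not claim that the Black--Scholes market comes close to them. The preferences of \citet{BY}, with $\alpha=10$ and $\rho=1/3$, have $\theta<0$. For them no market-independent bound exists.

\section{Conclusions and outlook}\label{sec:end}

In the markets considered here, the cost of the inconsistency of CRRA-CES KM preferences is uniformly bounded exactly when risk aversion and the inverse elasticity of substitution lie strictly on the same side of one. The best bound is \eqref{eq:K}.

Two questions remain open. Our treatment of the na\"ive investor uses completeness and a finite tree, and we do not know whether she can lose more in incomplete markets. Our proofs also use scale invariance, so they do not cover uninsurable income with a borrowing limit.

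\appendix

\section{Proofs}\label{app:proofs}

In this appendix $\theta>0$. Put $q=\theta/\gamma$, $\rho'=\rho/(\rho-1)$ and $p'=p/(p-1)$. Then
\[
\gamma-1=(\theta-1)\rho',\qquad 1-q=\frac{1-\theta}{\alpha},\qquad p'=q\rho'.
\]
Consequently, for $\theta\ne1$,
\begin{equation}\label{eq:sign}
(\gamma-1)(1-q)\ \text{ and }\ (\gamma-1)(1-\theta)\ \text{ have the sign of }\rho .
\end{equation}
We multiply inequalities by $\rho$ in order to treat both signs at once. For $\theta=1$, the discrete-time theorems follow from dynamic programming, so we exclude this value in their proofs.

\begin{lemma}\label{lem:holder}
Let $\mu$ be a random finite measure and $V_0\in(0,\infty)$. Let $k\ge0$ and $G>0$ be random functions, with $I=\int G^{\gamma-1}d\mu\in(0,\infty)$. If
\begin{equation}\label{eq:two}
\E\int kG^{\theta-1}d\mu\le V_0\qquad\text{and}\qquad\rho\,\E[I^q]\le\rho\,\gamma^{1-q}V_0,
\end{equation}
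then $F=(\int k^\rho d\mu)^{1/\rho}$ satisfies $\|F\|_p\le KV_0^{1/p}$.
\end{lemma}

\begin{proof}
We may assume $\|F\|_p>0$. The reverse H\"older inequality states that $\int ab\ge(\int a^s)^{1/s}(\int b^{s'})^{1/s'}$ for $a\ge0$, $b>0$, $0\ne s<1$ and $s'=s/(s-1)$. Apply it to $\mu$ with $s=\rho$, and then to $\mathbb P$ with $s=p$:
\[
V_0\ge\E\big[FI^{1/\rho'}\big]\ge\|F\|_p\,(\E I^q)^{1/p'}\ge\|F\|_p\,(\gamma^{1-q}V_0)^{1/p'} .
\]
The last step holds because $p'$ and $\rho$ have opposite signs. Finally, $1-1/p'=1/p$ and $(q-1)/p'=1/p-1/\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{th:disc}(i)}

We begin with an elementary inequality.

\begin{lemma}\label{lem:elem}
For $0<a\le1$ and $0<x\le1/a$,
\[
\rho\Big[\big(\gamma(1-ax)+ax^\gamma\big)^q+(\gamma-1)a^qx^\theta\Big]\le\rho\Big[\gamma+\theta\rho'a^q(x^\theta-x)\Big].
\]
\end{lemma}

\begin{proof}
For $v$ between $1$ and $x$, let
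\[
\beta(v)=v^\gamma+\gamma v^{\gamma-1}(x-v)+\gamma(1/a-x).
\]
Then $\beta(v)\ge v^\gamma$. This is clear if $v\le x$. If $x\le v\le1$, it follows from $v^{\gamma}(1-x/v)\le1-x\le1/a-x$.

We have $\beta'(v)=\gamma(\gamma-1)v^{\gamma-2}(x-v)$, and $\int_1^x(\cdot)(x-v)\,dv$ is integration against a positive measure on either side of $x=1$. Hence \eqref{eq:sign} gives
\begin{align*}
\rho\big[\beta(x)^q-\beta(1)^q\big]&=\rho\,\theta(\gamma-1)\int_1^x\beta(v)^{q-1}v^{\gamma-2}(x-v)\,dv\\
&\le\rho\,\theta(\gamma-1)\int_1^xv^{\theta-2}(x-v)\,dv\\
&=\rho\big[\theta\rho'(x^\theta-x)-(\gamma-1)(x^\theta-1)\big].
\end{align*}
Multiply by $a^q$, and note that $a\beta(x)=\gamma(1-ax)+ax^\gamma$ and $a\beta(1)=\gamma-(\gamma-1)a$. It remains to show that
\[
\rho\big[(\gamma-(\gamma-1)a)^q+(\gamma-1)a^q\big]\le\rho\gamma .
\]
Equality holds at $a=1$. The left side is nondecreasing in $a\in(0,1]$, by \eqref{eq:sign} and $\gamma-(\gamma-1)a\ge a$.
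\end{proof}

\emph{Step 1: a budget constraint.} Let $c,X,h,Y$ belong to the equilibrium, and put $V_n=\E_n[Y_n^\theta]$. For any other strategy $\tilde u$, put $k_n=\tilde c_n/c_n$ and $w_n=\tilde X_n/X_n$. If $w_n>0$, the choice $(\tilde c_n,\tilde X_{n+1})/w_n$ is feasible for the equilibrium self $n$. Her feasible set is convex, so her first-order condition gives
\begin{equation}\label{eq:dfoc}
\E_n\big[Y_n^{\theta-1}(k_nh_n+w_{n+1}Y_{n+1})\big]\le w_nV_n .
\end{equation}
This is trivial if $w_n=0$. Define adapted processes $a$ and $A$ by
\begin{equation}\label{eq:a}
a_{n+1}^{1-\theta}\,V_{n+1}=\E_{n+1}\big[Y_n^{\theta-1}Y_{n+1}\big],\qquad A_0=1,\qquad A_n=a_1\cdots a_n .
\end{equation}
Since $a_{n+1}$ is a weighted power mean of $Y_{n+1}/Y_n$, it lies in $(0,1)$. Multiply \eqref{eq:dfoc} by $A_n^{1-\theta}$, take expectations and sum over $n<N$. As $w_0=1$, $w_N=k_N$ and $Y_N=h_N$, we obtain
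\begin{equation}\label{eq:dbudget}
\E\sum_{n=0}^Nk_nh_n\,(Y_n/A_n)^{\theta-1}\le V_0 .
\end{equation}
This is the first condition in \eqref{eq:two}, with $\mu(\{n\})=h_n$ and $G_n=Y_n/A_n$.

\emph{Step 2: the price index.} Put
\[
L_N=\gamma Y_N^\gamma,\qquad L_n=\gamma h_nY_n^{\gamma-1}+a_{n+1}^{1-\gamma}L_{n+1},
\]
so that $L_0=\gamma I$. We prove by backward induction that
\begin{equation}\label{eq:ind}
(\gamma-1)(L_n-Y_n^\gamma)\ge0\qquad\text{and}\qquad\rho\,\E_n[L_n^q]\le\rho\,\gamma V_n .
\end{equation}
Both claims hold at $n=N$, the second by \eqref{eq:sign}. Assume them at $n+1$, and write $a=a_{n+1}$, $y=Y_{n+1}/Y_n$ and $x=y/a$. If $\gamma>1$, then
\[
L_n\ge Y_n^\gamma\big(\gamma(1-y)+y^\gamma\big)\ge Y_n^\gamma .
\]
If $\gamma<1$, both inequalities are reversed. This proves the first claim.

For $b>0$, the derivative of $s\mapsto(b+s)^q-s^q$ has the sign of $q-1$. By \eqref{eq:sign} and the first claim at $n+1$, we may therefore replace $L_{n+1}$ by $Y_{n+1}^\gamma$ to obtain
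\[
\rho\big[L_n^q-(a^{1-\gamma}L_{n+1})^q\big]\le\rho\,Y_n^\theta\Big[\big(\gamma(1-ax)+ax^\gamma\big)^q-a^qx^\theta\Big].
\]
The second claim at $n+1$ gives
\[
\rho\,\E_{n+1}\big[(a^{1-\gamma}L_{n+1})^q\big]\le\rho\,\gamma\,\E_{n+1}\big[Y_n^\theta a^qx^\theta\big].
\]
Combining these two estimates with Lemma \ref{lem:elem},
\[
\rho\,\E_{n+1}[L_n^q]\le\rho\,\gamma\,\E_{n+1}[Y_n^\theta]+\rho\,\theta\rho'a^q\,\E_{n+1}\big[Y_n^\theta(x^\theta-x)\big].
\]
The last expectation is zero by \eqref{eq:a}. This proves \eqref{eq:ind}, which at $n=0$ is the second condition in \eqref{eq:two}. Lemma \ref{lem:holder} now gives $\CE(\tilde u)\le K\,\CE(\hat u)$.\qed

\subsection{Proof of Theorem \ref{th:naive}(i)}

Put $\kappa=\gamma-1$, so that $\kappa>-1$ and $\kappa\ne0$. Define
\[
B(Z,y)=\Phi(Z+\gamma y)-\kappa\gamma^{\theta-1}\Phi(y),\qquad Z\ge0,\ y>0 .
\]
Then
\begin{equation}\label{eq:B}
B(0,y)=K^{-p}\Phi(y)\qquad\text{and}\qquad B(Z,y)\le\Phi(Z+y).
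\end{equation}
Indeed, $B(Z,y)-\Phi(Z+y)$ is decreasing in $Z$ by \eqref{eq:sign}, and at $Z=0$ it equals $(K^{-p}-1)y^\theta/p\le0$.

The next lemma describes what happens when the investor gradually forgets past consumption and reoptimizes.

\begin{lemma}\label{lem:forget}
In a complete finite market, fix a node at date $n$, a positive wealth at that node, and $C>0$. For $z\in[0,C]$, let $Y(z)=z+\sum_{j\ge n}h_j$ come from the plan that maximizes $\E_n[\Phi(z+\sum_{j\ge n}h_j)]$. Then $\E_n[B(C-z,Y(z))]$ is nonincreasing in $z$.
\end{lemma}

\begin{proof}
We work conditionally on the node. Sums run from $n$ to $N$ unless indicated.

\emph{Step 1: sensitivities.} The optimal plan is interior, and for some multiplier $\nu>0$,
\[
h_j\,\E_j[Y^{\theta-1}]=\nu\,\xi_jc_j .
\]
By \eqref{eq:hess} and the implicit function theorem, it is smooth in $z$. Fix $z$, and let $\mathbb Q$ have density proportional to $Y^{\theta-1}$. Put $f=\partial_z\log Y$ and $f_j=\EQ_j[f]$. Differentiating the first-order condition gives $\partial_z\log h_j=-\kappa(f_j-b)$ for a constant $b$. Differentiating the definition of $Y$ and the budget constraint then gives
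\begin{equation}\label{eq:sens}
Yf=1-\kappa\sum_jh_j(f_j-b),\qquad\EQ\sum_jh_j(f_j-b)=0 .
\end{equation}
In particular, $\EQ[Yf]=1$ and $b\,\EQ[Y-z]=1-zf_n$.

Let $D=\EQ\sum_jh_j(f_j-b)^2$. By the second equation in \eqref{eq:sens} and Jensen's inequality,
\[
0\le D\le\EQ\sum_jh_jf_j^2\le\EQ[(Y-z)f^2].
\]
Multiply the first equation by $f$ and take expectations. Since $\kappa>-1$,
\[
f_n=\EQ[Yf^2]+\kappa D\ge z\,\EQ[f^2]\ge zf_n^2 .
\]
It follows that
\begin{equation}\label{eq:pos}
0\le zf_n\le1,\qquad b\ge0 .
\end{equation}

Put $z_j=z+\sum_{i<j}h_i$. This process is predictable, and $z_{N+1}=Y$. Define the $\mathbb Q$-martingale $\Lambda_j=\sum_{n<i\le j}z_i(f_i-f_{i-1})$. Summation by parts gives $\Lambda_N=Yf-zf_n-\sum_jh_jf_j$. Together with \eqref{eq:sens}, this yields
\begin{equation}\label{eq:dec}
\gamma Yf-1=\kappa\big(zf_n+b(Y-z)+\Lambda_N\big).
\end{equation}

\emph{Step 2: a sign.} Put $e=f-\kappa b/\gamma$, $e_j=\EQ_j[e]$ and $e_{N+1}=e$. By \eqref{eq:sens},
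\[
Ye+\kappa\sum_jh_je_j=d,\qquad\text{where } d=1-\kappa bz/\gamma .
\]
Define $l_{N+1}=Y$ and $l_j=1/\EQ_j[1/l_{j+1}]+\kappa h_j$. Backward induction shows that, for $n\le j\le N$,
\[
l_j\ge z_j+\gamma h_j,\qquad l_je_j=d-\kappa\sum_{i<j}h_ie_i,\qquad l_{j+1}e_{j+1}=\frac{e_j}{\EQ_j[1/l_{j+1}]} .
\]
Thus every $e_j$ has the sign of $e_n$. Moreover, $(l_n-z)e_n=d-ze_n=1-zf_n\ge0$. So either $e\equiv0$, in which case $\Lambda\equiv0$, or $e>0$ everywhere.

\emph{Step 3: a covariance inequality.} We claim that
\begin{equation}\label{eq:cov}
\EQ\big[\Lambda_N\one_{\{Y\le a\}}\big]\ge0\qquad\text{for every }a>0 .
\end{equation}
We may assume $a>z$ and $e>0$. By \eqref{eq:dec}, $\gamma Ye-\kappa\Lambda_N$ is constant. Hence the martingale $\Xi_j=\gamma\,\EQ_j[(a-Y)e]$ has increments $(\gamma a-\kappa z_j)(f_j-f_{j-1})$.

Let $\tau$ be the first $j\ge n$ with $z_{j+1}>a$, or $N$ if there is none. It is a stopping time. The event $\{Y\le a\}$ is known at $\tau$, and $\tau=N$ on it. Because $e>0$,
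\[
\{Y\le a\}=\{\Xi_\tau\ge0\}.
\]
The function $\varphi(s)=s/(\gamma a-\kappa s)$ is nonnegative and increasing on $[0,a]$. Put $\varphi_n=0$ and $\varphi_j=\varphi(z_j\wedge a)$ for $j>n$. Then
\[
\Lambda_\tau=\sum_{n<j\le\tau}\varphi_j(\Xi_j-\Xi_{j-1})=\sum_{j>n}(\varphi_j-\varphi_{j-1})\big(\Xi_\tau-\EQ_{j-1}[\Xi_\tau]\big).
\]
The weights $\varphi_j-\varphi_{j-1}$ are nonnegative and predictable. Every conditional covariance of $\Xi_\tau$ with $\one_{\{\Xi_\tau\ge0\}}$ is nonnegative. This proves \eqref{eq:cov}.

\emph{Step 4: the derivative.} Put $\omega(y)=\big(1+(C-z)/(\gamma y)\big)^{\theta-1}$. Up to a positive factor, the derivative of $\E_n[B(C-z,Y(z))]$ is
\begin{align*}
\frac1\rho\,\EQ\big[\omega(Y)(\gamma Yf-1)-\kappa Yf\big]&=\frac1\rho\,\EQ\big[(\omega(Y)-1)(\gamma Yf-1)\big]\\
&=-\Big|\frac\kappa\rho\Big|\,\EQ\Big[|\omega(Y)-1|\,\big(zf_n+b(Y-z)+\Lambda_N\big)\Big].
\end{align*}
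Here we used $\EQ[Yf]=1$, then \eqref{eq:dec} and \eqref{eq:sign}. The function $|\omega-1|$ decreases to zero, so it is a nonnegative mixture of the indicators $\one_{\{y\le a\}}$. By \eqref{eq:pos} and \eqref{eq:cov}, the derivative is nonpositive.
\end{proof}

Now let $h^\circ$ be the realized flow of the na\"ive investor and $Z_n=\sum_{j<n}h^\circ_j$. Let $Y^n$ be the index planned by self $n$. At each node of date $n+1$, the continuation of her plan solves the problem of Lemma \ref{lem:forget} with $z=h_n^\circ$. Self $n+1$ solves it at the same wealth with $z=0$. Taking $C=Z_{n+1}$ gives
\[
\E_{n+1}\big[B(Z_n,Y^n)\big]\le\E_{n+1}\big[B(Z_{n+1},Y^{n+1})\big].
\]
Since $Y^N=h_N^\circ$, it follows from \eqref{eq:B} that
\[
K^{-p}\,\E[\Phi(Y^0)]\le\E[\Phi(Z_N+h_N^\circ)].
\]
As $Y^0$ is the precommitted optimum, this says that $\Gamma(u^\circ)\le K$.\qed

\subsection{Proof of Lemma \ref{lem:foc}}

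For a strategy $(\pi+\Delta,\tilde m)$, the wealth ratio $w=\tilde X/X$ satisfies
\begin{equation}\label{eq:w}
\frac{dw}{w}=\big[\Delta\cdot(\lambda-\sigma\sigma^\top\pi)-(\tilde m-m)\big]dt+\Delta^\top\sigma\,dW .
\end{equation}
Fix such a strategy with $\tilde m=\eta m$ and $\eta\in[1/2,2]$, and suppose that
\[
b=\Delta\cdot g-\tfrac\alpha2|\sigma^\top\Delta|^2-(\eta-1)m
\]
is bounded. Let self $t$ follow it until $\tau\wedge(t+\eps)$, where $\tau>t$ is the first exit time of $w$ from $(1/2,2)$. The resulting ratios $\tilde h/h$ and $\tilde Y/Y$ are bounded above and away from zero, so the deviation is admissible. With $\ell(w)=(w^p-1)/p$,
\[
\Phi(\tilde Y_t)-\Phi(Y_t)=\ell(w_{t+\eps})\,Y_{t+\eps}^\theta+\frac1\rho\int_t^{t+\eps}\big(\tilde h\tilde Y^{\theta-1}-hY^{\theta-1}\big)ds .
\]

By \eqref{eq:V} and \eqref{eq:w}, the drift of $V\ell(w)$ on $[t,t+\eps]$ is $w^pVb\,\one_{\{s<\tau\}}-\theta hM\ell(w)$. The process $F=V+hM+hY^{\theta-1}$ is $dt\otimes d\mathbb P$-integrable. Also $V\ell(w)$ is of class (D), because $V_s\le\E_s[Y_0^\theta]$. Its local martingale part is therefore a martingale. It follows that
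\[
J_t(u_\eps)-J_t(\hat u)=\E_t\int_t^{t+\eps}H^\eps_s\,ds,\qquad|H^\eps_s-H_s|\le\omega_\eps F_s,
\]
where $H=Vb+hY^{\theta-1}(\eta^\rho-1)/\rho$. The random variables $\omega_\eps$ are uniformly bounded. They tend to zero almost surely, because $\tau>t$ and because $w$ and $\tilde Y/Y$ tend to one uniformly on $[t,t+\eps]$.

Almost every $t$ is a Lebesgue point of the $L^1(\mathbb P)$-valued maps $s\mapsto H_s$ and $s\mapsto F_s$. At such $t$, the gain divided by $\eps$ tends to $\E_t[H_t]$ in $L^1$, and hence almost surely along a sequence. The equilibrium property gives
\[
b+\frac{hM}{V}\,\frac{\eta^\rho-1}{\rho}\le0\qquad dt\otimes d\mathbb P\text{-a.e.}
\]
First take $\Delta=0$ and $\eta=1\pm i^{-1}\one_{\{m\le j\}}$. Letting $i\to\infty$ and then $j\to\infty$ gives $m=hM/V$. Next take $\eta=1$. Let $\Delta=i^{-1}(\tilde\pi-\pi)$ where $|(\tilde\pi-\pi)\cdot g|+|\sigma^\top(\tilde\pi-\pi)|\le j$, and $\Delta=0$ elsewhere. The same limits give $(\tilde\pi-\pi)\cdot g\le0$.\qed

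\subsection{Proof of Theorem \ref{th:cont}(i)}\label{app:cont}

\emph{Step 1: a budget constraint.} Let $S=\int_0^\cdot m\,dt$. For any strategy $\tilde u$, put $w=\tilde X/X$ and $k=\tilde c/c=w\tilde m/m$. By \eqref{eq:V}, \eqref{eq:w} and \eqref{eq:foc}, the drift of $wVe^{(\theta-1)S}$ is
\[
wVe^{(\theta-1)S}\big[(\tilde\pi-\pi)\cdot g-\tilde m\big]\le-khMe^{(\theta-1)S}.
\]
A nonnegative local supermartingale is a supermartingale. Therefore
\begin{equation}\label{eq:cbudget}
\E\bigg[\int_0^Tk_th_t(Y_te^{S_t})^{\theta-1}dt+w_TY_T(Y_Te^{S_T})^{\theta-1}\bigg]\le V_0 .
\end{equation}

\emph{Step 2: a change of clock.} For $s\ge0$, let
\[
\tau_s=\inf\{t:S_t\ge s\}\wedge T,\qquad\mathcal Y_s=Y_{\tau_s}\exp(S_{\tau_s}-s).
\]
By \eqref{eq:foc}, $Ve^{\theta S}$ is a local martingale. Up to $\tau_s$ it is bounded by $e^{\theta s}V$, and so is of class (D). Optional stopping gives
\begin{equation}\label{eq:decay}
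\E[\mathcal Y_s^\theta]=e^{-\theta s}V_0 .
\end{equation}
Each path of $\mathcal Y$ decreases continuously and strictly from $Y_0$ to $0$. Let $s(y)$ be its inverse, and put $G(y)=ye^{s(y)}$. Set $k(y)=k_t$ for $y=Y_t>Y_T$, and $k(y)=w_T$ for $y\le Y_T$.

Then $\tilde Y_0=\int_0^{Y_0}k(y)^\rho dy$. Since $G=Y_Te^{S_T}$ on $(0,Y_T]$, inequality \eqref{eq:cbudget} is the first condition in \eqref{eq:two}, with $\mu$ the Lebesgue measure on $(0,Y_0)$.

\emph{Step 3: the price index.} Let $I(y)=\int_0^yG(v)^{\gamma-1}dv$. It is finite, since each path of $G$ is bounded above and away from zero. Because $s(\cdot)$ is decreasing,
\[
(\gamma-1)\Big[I(y)-\gamma^{-1}y^\gamma e^{(\gamma-1)s(y)}\Big]\ge0 .
\]
By \eqref{eq:sign},
\begin{align*}
\rho\,I(Y_0)^q&=\rho\,q\int_0^{Y_0}I(y)^{q-1}G(y)^{\gamma-1}dy\le\rho\,q\gamma^{1-q}\int_0^{Y_0}y^{\theta-1}e^{(\theta-q)s(y)}dy\\
&=\rho\,\gamma^{-q}\int_0^\infty e^{(\theta-q)s}\,d(-\mathcal Y_s^\theta).
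\end{align*}
By \eqref{eq:decay}, the last integral has expectation $V_0\theta/q=\gamma V_0$. This proves the second condition in \eqref{eq:two}, and Lemma \ref{lem:holder} completes the proof.\qed

\section{Extremal markets}\label{app:ext}

\subsection{Proof of Theorems \ref{th:disc}(ii) and \ref{th:cont}(ii)}

Here $\theta$ may have any sign. We choose the equilibrium consumption first and then find prices that support it.

A \emph{stream} is an adapted flow $h$ on $[0,T]$ together with a terminal index $Y_T$, all bounded above and away from zero. A \emph{multiplier} $k=((k_t)_{t<T},k_T)$ is an object of the same kind. For a stream, define $Y$, $V$ and $M$ as before, and \emph{define} $m=hM/V$ and $S=\int_0^\cdot m\,dt$. Put
\begin{align*}
U(k)&=\Big\|\Big(\int_0^Tk_t^\rho h_t\,dt+k_T^\rho Y_T\Big)^{1/\rho}\Big\|_p,\\
C(k)&=\frac1{V_0}\,\E\bigg[\int_0^Tk_th_t(Y_te^{S_t})^{\theta-1}dt+k_TY_T(Y_Te^{S_T})^{\theta-1}\bigg].
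\end{align*}
The drift of $V$ is $-\theta mV$. Hence
\begin{equation}\label{eq:mart}
Ve^{(\theta-1)S}+\int_0^\cdot mVe^{(\theta-1)S}dt\quad\text{is a martingale},
\end{equation}
and $C(1)=1$.

Call a stream and a multiplier \emph{simple} if they are constant on the intervals of a finite partition, and the filtration is generated by independent coin tosses at its interior points. Let $\Gamma^*\ge1$ be the supremum of the ratio $U(k)/(U(1)C(k))$ over simple pairs.

\begin{lemma}
The suprema in Theorems \ref{th:disc}(ii) and \ref{th:cont}(ii) are at least $\Gamma^*$.
\end{lemma}

\begin{proof}
Fix a simple pair.

\emph{Discrete time.} Refine its partition to a grid $(t_n)$. Put $h_n=\int_{t_n}^{t_{n+1}}h_t\,dt$ for $n<N$ and $h_N=Y_T$, and let $c$ be the corresponding consumption. Define $A$ by \eqref{eq:a}; if $\theta=1$, it plays no role. Take the complete market with
\[
\xi_nc_n=h_n\,\E_n\big[(Y_n/A_n)^{\theta-1}\big].
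\]
By backward induction, the wealth that finances $c$ satisfies $\xi_nX_n=A_n^{1-\theta}V_n$. The budget constraint of self $n$ is then \eqref{eq:dfoc} with equality. By concavity, $c$ is the equilibrium consumption.

The cost of $kc$, as a multiple of $X_0$, is the left side of \eqref{eq:dbudget} divided by $V_0$. Since
\[
\log a_{n+1}=-h_nM_{t_{n+1}}/V_{t_{n+1}}+O(h_n^2),
\]
this cost tends to $C(k)$ as the mesh tends to zero. The certainty equivalents of $kc$ and $c$ are $U(k)$ and $U(1)$. Rescaling $kc$ to make it affordable proves the claim.

\emph{Continuous time: smoothing.} Represent a toss at time $s$ as the indicator that $\eta^{-1/2}(W_s-W_{s-\eta})$ exceeds a threshold. Smooth each indicator within distance $\eta$ of its threshold, keeping its values in $[0,1]$. Extend $\log h$ and $\log Y_T$ multilinearly in these values. Finally, interpolate $\log h$ linearly over a time interval of length $\eta$ after each jump, and over $[T-\eta,T]$ so that $h_T=Y_T$.

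The new stream has the same bounds as the old one, and the two differ on a set whose measure tends to zero with $\eta$. Outside the windows $[s-\eta,s]$, the filtration reveals the past tosses and is independent of the future ones. By bounded convergence, $U(k)$, $U(1)$ and $C(k)$ tend to their original values. It thus suffices to treat the smoothed stream for fixed $\eta$.

\emph{Continuous time: the market.} The flow $h$ is now Lipschitz in time, and $h$ and $Y$ have bounded Malliavin derivatives. By the Clark--Ocone formula, $V$ and $M$ are It\^o processes with bounded coefficients. Put
\[
c=(e^{\delta t}h)^{1/\rho},\qquad X=c/m,\qquad\xi=Ve^{(\theta-1)S}/X .
\]
These are It\^o processes with bounded coefficients, and they are bounded above and away from zero. Since $m_T=1$, we have $e^{-\delta T}X_T^\rho=Y_T$.

Define $r$ and $\lambda$ by $d\xi/\xi=-r\,dt-\lambda\,dW$, and let $\pi$ be the volatility of $\log X$. By \eqref{eq:mart}, $\xi X+\int_0^\cdot\xi c\,dt$ is a martingale. So $X$ is the wealth process of $\hat u=(\pi,m)$. By martingale representation, the plan $(kc,k_TX_T)/C(k)$ can be financed from $X_0$. Hence $\Gamma(\hat u)\ge U(k)/(U(1)C(k))$.

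\emph{Continuous time: verification.} Consider any deviation starting at $t$, with consumption ratio $\tilde k$ and wealth ratio $w$. By concavity,
\[
J_t(u_\eps)-J_t(\hat u)\le\E_t\bigg[Y_t^{\theta-1}\Big(\int_t^{t+\eps}(\tilde k_s-1)h_s\,ds+(w_{t+\eps}-1)Y_{t+\eps}\Big)\bigg].
\]
Replace the weight $Y_t^{\theta-1}$ by $(Y_se^{S_s-S_t})^{\theta-1}$, with $s=t+\eps$ in the last term. The expectation then becomes nonpositive, by the budget constraint for $\xi$. The two weights differ by $O(\eps)$ uniformly. Therefore
\[
J_t(u_\eps)-J_t(\hat u)\le O(\eps)\;\E_t\bigg[\int_t^{t+\eps}(\tilde k_s+1)\,ds+|w_{t+\eps}-1|\bigg].
\]
The integral term tends to zero, since the budget constraint gives $\E_t\int_t^T\tilde k_s\,ds<\infty$. For the other term, put $\chi_\eps=\xi_{t+\eps}X_{t+\eps}/(\xi_tX_t)$. Then $\chi_\eps$ is bounded above and away from zero, $\chi_\eps\to1$, $w_{t+\eps}\to1$, and $\E_t[\chi_\eps w_{t+\eps}]\le1$. Scheff\'e's lemma gives $\E_t|w_{t+\eps}-1|\to0$. The gain is thus $o(\eps)$, and $\hat u$ is an equilibrium.
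\end{proof}

It remains to show that $\Gamma^*=\infty$ for $\theta\le0$ and $\Gamma^*\ge K$ for $\theta>0$.

Consider a stream that accumulates one unit of index on $[0,T/2)$ without news. A coin then selects one of two simple continuations, rescaled in time to fit $[T/2,T]$. Let $Y'$ be the index of the continuation, and let $y\in[0,1]$ be the part of the first unit still to come. Before the toss, $m=hM/V$ integrates to
\[
e^{-S}=\psi(y):=\frac{\|y+Y'\|_\theta}{\|1+Y'\|_\theta}.
\]
If the multipliers of both continuations have cost $b$, then
\begin{equation}\label{eq:concat}
C(k)=\int_0^1k(y)\,d\psi(y)+b\,\psi(0).
\end{equation}

\emph{The case $\theta\le0$.} Take deterministic continuations, with $Y'=\eta$ with probability $\eps$ and $Y'=L$ otherwise. Let $k=1$ before the toss and $k=b$ after it. As $\eta\to0$, we have $\psi(0)\to0$, and so $C(k)\to1$. Letting next $\eps\to0$ gives
\[
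\Gamma^*\ge\Big(\frac{1+b^\rho L}{1+L}\Big)^{1/\rho}.
\]
The right side tends to $b$ as $L\to\infty$. Since $b$ is arbitrary, $\Gamma^*=\infty$.

\emph{The case $\theta>0$.} We may assume $\Gamma^*<\infty$. Take a simple pair with ratio $\Gamma_0$, normalized so that $U(1)=C(k)=1$. With probability $L^{-\theta}/\eps$, continue with this pair, its stream multiplied by $L$. Otherwise continue deterministically, with index $1/L$ and multiplier $1$. Before the toss, use any positive step function $k(y)$.

As $L\to\infty$, we have $\E[(y+Y')^\theta]\to y^\theta+1/\eps$, and for the new pair $U(k)^p\to(\int_0^1k^\rho dy)^\theta+\Gamma_0^p/\eps$. Use \eqref{eq:concat} with $b=1$, and let $\Gamma_0\to\Gamma^*$. This gives
\[
\Gamma^*\bigg(1+\int_0^1(k-1)\,d\psi_\eps\bigg)\ge\Bigg(\frac{(\Gamma^*)^p+\eps\big(\int_0^1k^\rho dy\big)^\theta}{1+\eps}\Bigg)^{1/p},\qquad\psi_\eps(y)=\Big(\frac{1+\eps y^\theta}{1+\eps}\Big)^{1/\theta}.
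\]
The two sides agree at $\eps=0$. Comparing their derivatives there,
\[
\int_0^1(k-1)y^{\theta-1}dy\ge\frac1p\bigg[(\Gamma^*)^{-p}\Big(\int_0^1k^\rho dy\Big)^\theta-1\bigg].
\]
By truncation and approximation, this extends to $k(y)=y^{(\gamma-1)/\rho}$. For that choice $k^\rho=ky^{\theta-1}=y^{\gamma-1}$. Since $1/\gamma-1/\theta+1/p=1/(\gamma p)$, the inequality becomes $1/p\ge(K/\Gamma^*)^p/p$. Hence $\Gamma^*\ge K$.\qed

\subsection{Proof of Theorem \ref{th:naive}(ii)}

Let $\Gamma^\circ\le K$ be the supremum, and take a complete finite market with $\Gamma(u^\circ)=\Gamma_0$. In a complete market, a plan is a list of expenditures valued at date $0$. We may prescribe the price of consumption at every node, and prices can absorb the discount factors.

Build a new market with initial budget $1+v$. It begins with $n-1$ dates without news, followed by a coin toss.
\begin{itemize}
\item Tails leads to a riskless continuation, within which all selves agree. The first $n-1$ dates and this continuation form $n$ goods. Price them so that spending $e_i$ on good $i$ adds $n^{\rho-1}e_i^\rho$ to the index.
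\item Heads has probability $vL^{-\theta}$ and leads to a copy of the given market. Scale its prices so that spending $vb$ on it gives an index with $\theta$-th moment $L^\theta b^p$ under its optimal plan. Under its na\"ive strategy, this moment is $L^\theta(b/\Gamma_0)^p$.
\end{itemize}

Let $L\to\infty$. The objective of the $j$-th self, $1\le j<n$, converges locally uniformly to a strictly concave function with an interior maximizer. Her optimal plan therefore converges. After optimizing within the two continuations, the limiting objective is
\[
\frac1p\bigg[\Big(n^{\rho-1}\sum_{i\ge j}e_i^\rho\Big)^\theta+vb^p\bigg].
\]
With $y_j=(n-j+1)/n$ and $q=\theta/\gamma$, its first-order conditions give $ne_i=b\,y_j^{\,q-1}$ for $i\ge j$. In particular, the precommitted plan has $e_i=1/n$, $b=1$ and $\E[Y_0^\theta]=1+v$.

Let $P$ be the total that the na\"ive investor actually spends on the $n$ goods, and $Z$ the index they provide. Neither depends on $\Gamma_0$. She leaves $v+1-P$ for heads, so her value of $\E[Y_0^\theta]$ is
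\[
Z^\theta+v\,\Gamma_0^{-p}\Big(1+\frac{1-P}{v}\Big)^p .
\]
Her ratio is at most $\Gamma^\circ$. Letting $\Gamma_0\to\Gamma^\circ$, we obtain
\begin{equation}\label{eq:nsharp}
\frac1p\bigg[(\Gamma^\circ)^pZ^\theta+v\Big(1+\frac{1-P}v\Big)^p-1-v\bigg]\ge0 .
\end{equation}

As $v\to\infty$, every self plans $b\to1$, so the realized $ne_j$ tends to $y_j^{\,q-1}$ for $j<n$, while $e_n=e_{n-1}$. Letting then $n\to\infty$,
\[
P\to\int_0^1y^{q-1}dy=\frac1q,\qquad Z\to\int_0^1y^{\rho(q-1)}dy=\gamma .
\]
Since $p(1-1/q)-1=-\gamma$, inequality \eqref{eq:nsharp} becomes $\big[(\Gamma^\circ)^p\gamma^\theta-\gamma\big]/p\ge0$. That is, $\Gamma^\circ\ge K$.\qed

\subsection{Proof of Proposition \ref{prop:doce}}

Absorb the discount factors into prices. One of $n$ equally likely and equally priced states is revealed at date $1$. In state $i$, consumption at date $1$ has price $1$, and consumption at date $i+1$ has price $s^{1/\rho'}$. At the other dates up to $n+1$, and at date $0$, it has price $\eta^{1/\rho'}$. As $\eta\to0$, the expenditure on these other goods tends to zero, and so do their terms $c^\rho$ and $c^p$, because $\theta>0$.

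Self $0$ treats the states symmetrically, by concavity. From date $1$ on there is no risk, so the later selves carry out the CES optimum. Write $a$ and $b$ for consumption at dates $1$ and $i+1$. In the limit, the later selves maximize $(a^\rho+b^\rho)^{1/\rho}$, whereas self $0$ evaluates
\[
(a^\rho+\omega b^\rho)^{1/\rho},\qquad\omega=n^{1-1/\theta}.
\]
Per unit of wealth, her equilibrium utility is $(1+\omega s)^{1/\rho}/(1+s)$. By committing, she can obtain $(1+\omega^{1/(1-\rho)}s)^{(1-\rho)/\rho}$.

If $\rho>0$, take $s=1/\omega$. The ratio is then at least $2^{-1/\rho}\max(s,1/s)$. If $\rho<0$, take $s=\omega^{-1/(1-\rho)}$. The ratio is then at least $2^{(1-\rho)/\rho}\max(s,1/s)$. Since $\theta\ne1$, both bounds tend to infinity with $n$.\qed

\begin{thebibliography}{99}

\bibitem[Bansal and Yaron(2004)]{BY}
Bansal, R. and Yaron, A. (2004). Risks for the long run: A potential resolution of asset pricing puzzles. \emph{Journal of Finance}, 59, 1481--1509.

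\bibitem[Bj\"ork et al.(2021)]{BKM}
Bj\"ork, T., Khapko, M. and Murgoci, A. (2021). \emph{Time-Inconsistent Control Theory with Finance Applications}. Springer.

\bibitem[Burkholder(1984)]{Burk}
Burkholder, D. L. (1984). Boundary value problems and sharp inequalities for martingale transforms. \emph{Annals of Probability}, 12, 647--702.

\bibitem[Cox and Huang(1989)]{CH}
Cox, J. C. and Huang, C.-F. (1989). Optimal consumption and portfolio policies when asset prices follow a diffusion process. \emph{Journal of Economic Theory}, 49, 33--83.

\bibitem[De Gennaro Aquino et al.(2024)]{DDHS}
De Gennaro Aquino, L., Desmettre, S., Havrylenko, Y. and Steffensen, M. (2024). Equilibrium control theory for Kihlstrom--Mirman preferences in continuous time. arXiv:2407.16525, revised December 2026.

\bibitem[Ekeland and Pirvu(2008)]{EP}
Ekeland, I. and Pirvu, T. A. (2008). Investment and consumption without commitment. \emph{Mathematics and Financial Economics}, 2, 57--86.

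\bibitem[Epstein and Zin(1989)]{EZ}
Epstein, L. G. and Zin, S. E. (1989). Substitution, risk aversion, and the temporal behavior of consumption and asset returns: A theoretical framework. \emph{Econometrica}, 57, 937--969.

\bibitem[Fahrenwaldt et al.(2020)]{FJS}
Fahrenwaldt, M. A., Jensen, N. R. and Steffensen, M. (2020). Nonrecursive separation of risk and time preferences. \emph{Journal of Mathematical Economics}, 90, 95--108.

\bibitem[Groneck et al.(2024)]{GLZ}
Groneck, M., Ludwig, A. and Zimper, A. (2024). Who saves more, the naive or the sophisticated agent? \emph{Journal of Economic Theory}, 219, 105848.

\bibitem[Hardy et al.(1952)]{HLP}
Hardy, G. H., Littlewood, J. E. and P\'olya, G. (1952). \emph{Inequalities}, 2nd ed. Cambridge University Press.

\bibitem[Herdegen et al.(2023)]{HHJ}
Herdegen, M., Hobson, D. and Jerome, J. (2023). The infinite-horizon investment--consumption problem for Epstein--Zin stochastic differential utility. I: Foundations. \emph{Finance and Stochastics}, 27, 127--158.

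\bibitem[Karatzas et al.(1987)]{KLS}
Karatzas, I., Lehoczky, J. P. and Shreve, S. E. (1987). Optimal portfolio and consumption decisions for a ``small investor'' on a finite horizon. \emph{SIAM Journal on Control and Optimization}, 25, 1557--1586.

\bibitem[Kihlstrom(2009)]{Kih}
Kihlstrom, R. (2009). Risk aversion and the elasticity of substitution in general dynamic portfolio theory: Consistent planning by forward looking, expected utility maximizing investors. \emph{Journal of Mathematical Economics}, 45, 634--663.

\bibitem[Kihlstrom and Mirman(1974)]{KM}
Kihlstrom, R. E. and Mirman, L. J. (1974). Risk aversion with many commodities. \emph{Journal of Economic Theory}, 8, 361--388.

\bibitem[Kleinberg and Oren(2014)]{KO}
Kleinberg, J. and Oren, S. (2014). Time-inconsistent planning: A computational problem in behavioral economics. \emph{Proceedings of the ACM Conference on Economics and Computation}.

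\bibitem[Kleinberg et al.(2016)]{KOR}
Kleinberg, J., Oren, S. and Raghavan, M. (2016). Planning problems for sophisticated agents with present bias. arXiv:1603.08177.

\bibitem[Kubler et al.(n.d.)]{KSW}
Kubler, F., Selden, L. and Wei, X. (n.d.). Time consistency, temporal resolution indifference and the separation of time and risk. Manuscript, available at econtheory.org.

\bibitem[Lucas(1978)]{Lucas}
Lucas, R. E. (1978). Asset prices in an exchange economy. \emph{Econometrica}, 46, 1429--1445.

\bibitem[Selden(1978)]{Selden}
Selden, L. (1978). A new representation of preferences over ``certain $\times$ uncertain'' consumption pairs: The ``ordinal certainty equivalent'' hypothesis. \emph{Econometrica}, 46, 1045--1060.

\bibitem[Strotz(1956)]{Strotz}
Strotz, R. H. (1956). Myopia and inconsistency in dynamic utility maximization. \emph{Review of Economic Studies}, 23, 165--180.

\end{thebibliography}

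\end{document}
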